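# Passive-Aggressive Forecasting: Dimension-Free Excess Loss on Most Rounds for Smooth, Strongly Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A relative loss bound compares two sums, so it allows an online algorithm to lose heavily on many rounds and recover on others. We prove bounds that compare the two losses round by round. They apply to any probabilistic model with a bounded convex parameter set whose log-loss is $\kappa$-smooth and $1$-strongly convex on each example. For every sequence and every competitor, a deterministic forecaster loses at most $37\kappa/\gamma$ more than the competitor on all but a $6\gamma+o(1)$ fraction of the rounds. This excess does not depend on the dimension $n$, and for fixed $\gamma$ the forecaster solves polynomially many convex programs. Programs of size $n^{O(r)}$ reduce the excess to $O(\kappa r\gamma^{-1/r})$. A tradeoff of this form is necessary for statistical query algorithms. As an application we obtain a mistake bound for uniclass prediction with no surrogate loss. The algorithm misses $1+O(\gamma)$ times as many points as the best ball of a given radius with center in a bounded region, plus an additive term. Its prediction sets have at most $e^{37/\gamma}$ times the volume of that ball.

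## 1. Introduction

Crammer et al. (2006) derived Passive-Aggressive (PA) algorithms for several online tasks from one optimization problem, which balances the loss on the current example against the distance to the current hypothesis. One of their tasks is uniclass prediction, where the aim is to place a ball of radius $\varepsilon$ so that it contains as much of a sequence of points as possible. Their guarantees are relative to the total distance, or squared distance, by which points fall outside the competitor. A few distant outliers make such a guarantee vacuous, even if the competitor contains every other point.

The difficulty is common to cumulative bounds. Suppose that we forecast points in $\mathbb R^n$ with unit-covariance Gaussians, and that the sequence alternates between $\mathbf e$ and $-\mathbf e$, where $\|\mathbf e\|^2=n$. The Gaussian centered at the origin has optimal cumulative log-loss. Yet on half of the rounds it loses $n/2$ more than the Gaussian centered at $\mathbf e$. If we care about the number of well predicted points, a trimmed loss, or a comparison with several hypotheses at once, we need to be nearly as good as each competitor on nearly every round. Voting over a fine net of hypotheses achieves this in time exponential in $n$.

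We show that it can be achieved efficiently, with no assumption on the data, whenever the log-loss is smooth and strongly convex in the parameter. The forecaster scores a possible outcome by the optimal value of the PA problem that this outcome would trigger. The proximity term of that problem uses a metric that is learned online. The analysis rests on a dichotomy. On most rounds, either the score is at least as good as the competitor's loss, or the solution of the PA problem is far closer to the competitor than the current hypothesis is. In the second case the distance drops from $\rho$ to about $\sqrt\rho$, so a doubly logarithmic number of restarts suffices.

The closest guarantee that we know of is due to Gao et al. (2025a). Given independent samples and a fixed slack in coverage, they find a set whose volume is at most $\exp(n^{1/2+o(1)})$ times that of the best ball. They also show that, without slack, a factor $\exp(n^{1-c})$ is NP-hard to attain if the output must be a ball. The Gaussian case of our theorem gives a factor independent of $n$, on adversarial sequences. Bousquet and Warmuth (2002) compete with a small set of hypotheses but pay for each switch between them. Van Erven et al. (2021) bound the regret on the inlying rounds of a convex game, with a cost per outlier that scales with the diameter and the gradients.

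Several ingredients come from earlier work. Scoring an outcome by refitting the model to it goes back to Shtarkov (1987) and Takimoto and Warmuth (2000); see also Mourtada and Gaïffas (2022). The nearest algorithmic relative is the list-decoding method of Charikar et al. (2017). It fits one parameter per example inside an ellipsoid of small trace, and then clusters and recenters. It assumes that the inlying gradients have bounded covariance, whereas we assume nothing about the inliers. Regret minimization over matrices was used for robust estimation by Hopkins et al. (2020), and higher moments by Hopkins and Li (2018) and Kothari et al. (2018). Log-determinant regularization appears, for instance, in Christiano (2014). We also adapt the counting method of Misra and Gries (1982) and the weighted majority method of Littlestone and Warmuth (1994).

Sec. 2 defines the problem. Sec. 3 presents the algorithm and Sec. 4 analyzes it. We then treat uniclass prediction (Sec. 5), the tradeoff between time and loss (Sec. 6), and models that are only locally smooth (Sec. 7). Sec. 8 gives lower bounds and Sec. 9 lists open questions.

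## 2. Problem Setting

A model assigns to each $\mathbf w\in\mathbb R^n$ and each instance $x$ a probability density $p_{\mathbf w}(y\mid x)$ with respect to a fixed measure $dy$ on outcomes. Its loss is $\ell(\mathbf w;(x,y))=-\ln p_{\mathbf w}(y\mid x)$. We write $\ell(\mathbf w)$ and $p_{\mathbf w}(y)$ when the rest is clear. Competitors belong to a closed convex set $\Theta$ that lies within distance $D\ge4$ of a known point $\mathbf w_0\in\Theta$. We assume that on every example

$$\ell(\mathbf u)\ge\ell(\mathbf w)+\nabla\ell(\mathbf w)\cdot(\mathbf u-\mathbf w)+\tfrac12\|\mathbf u-\mathbf w\|^2\qquad(\mathbf u,\mathbf w\in\Theta),\tag{1}$$

$$\ell(\mathbf w+\mathbf z)\le\ell(\mathbf w)+\nabla\ell(\mathbf w)\cdot\mathbf z+\tfrac\kappa2\|\mathbf z\|^2\qquad(\mathbf w\in\Theta,\ \mathbf z\in\mathbb R^n),\tag{2}$$

where $\kappa\ge1$. Up to a rescaling of $\mathbf w$, the following models qualify:

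- the Gaussian model $N(\mathbf w,I)$, for which $\kappa=1$;
- translates of any density $e^{-\psi}$ with $I\preceq\nabla^2\psi\preceq\kappa I$;
- vector regression $N(X\mathbf w,I)$, where the instance is a matrix with $I\preceq X^\top X\preceq\kappa I$;
- product distributions on $\{\pm1\}^n$ with bounded natural parameters.

On round $t\le T$ the forecaster receives $x_t$ and chooses a function $q_t\ge0$ with $\int q_t\,dy\le1$. It then receives $y_t$ and suffers the loss $\ell_t=-\ln q_t(y_t)$. The function $q_t$ need not belong to the model. For a competitor $\mathbf u$ we write $\ell_t^\star=\ell(\mathbf u;(x_t,y_t))$. Our goal is to bound, for all $\mathbf u\in\Theta$ at once, the number of rounds on which the *excess* $\ell_t-\ell_t^\star$ is large.

Fix $\gamma\in(0,1/6)$ and define

$$J=\lceil\log_2\log_2D\rceil,\qquad b=\Big\lfloor\frac2\gamma\log_2(2T)\Big\rfloor+1,\qquad A(d)=3\gamma d(J+1)+J\log_2(2b).$$

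For fixed $\gamma$ we have $b^J=(DT)^{o(1)}$. In statements about computation we use real arithmetic, assume that $\ell$ can be evaluated, and treat convex programs as solved exactly.

## 3. Forecasting Algorithms

The forecaster is built from simple learners that we call *nodes*. A node has a fixed center $\mathbf m\in\Theta$, a radius $\rho\ge1$, and an aggressiveness parameter $C=1/(\rho\sqrt{\kappa\gamma})$. It maintains a positive definite matrix $Q$ in

$$\mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le\rho^2\}.$$

Let $\|\mathbf g\|_Q^2=\mathbf g^\top Q\mathbf g$, and let $\|\mathbf z\|_{Q,*}^2=\mathbf z^\top Q^{-1}\mathbf z$ be the square of the dual norm. Given $x_t$, the node assigns to each outcome $y$ the value

$$V(y)=\min_{\mathbf w\in\Theta}\ \ell(\mathbf w;(x_t,y))+\frac1{2C}\|\mathbf w-\mathbf m\|_{Q,*}^2\tag{3}$$

and the *score* $F(y)=V(y)+\kappa C\rho^2/2$. Eq. (3) has the form of the PA-II problem, with a learned metric.

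When $y_t$ arrives, the node computes the minimizer $\hat{\mathbf w}$ of Eq. (3), which we call its *proposal*. It does not move its center. Instead it sets $\mathbf g=(CQ)^{-1}(\hat{\mathbf w}-\mathbf m)$ and updates the metric. Indexing by the node's own rounds, the update is

$$G_i=\frac{\mathbf g_i\mathbf g_i^\top}{\mathbf g_i^\top Q_i\mathbf g_i},\qquad S_i=\sum_{k\le i}G_k,\qquad Q_{i+1}=\operatorname*{argmax}_{Q\in\mathcal Q}\ \ln\det Q+\tfrac12\langle Q,S_i\rangle.\tag{4}$$

Here $S_0=0$, and $G_i=0$ if $\mathbf g_i=\mathbf 0$. The solution is $Q_{i+1}=(\nu I-S_i/2)^{-1}$, where $\nu$ is chosen to make this matrix positive definite with trace $\rho^2$.

The nodes are arranged in a growing tree of depth at most $J$. With $a=\sqrt{\kappa/\gamma}$, a node at level $j$ has radius

$$\rho_j=18a\,D^{2^{-j}}.$$

Put $\delta_j=\rho_{j+1}/3$. These choices give

$$\rho_0\ge D,\qquad \delta_j^2/2=a\rho_j,\qquad \rho_J\le36a.\tag{5}$$

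A node creates a child when many of its proposals lie close together. We show below that every node has fewer than $b$ children. A *path* is a sequence $\sigma\in\{1,\dots,b\}^J$. On each round, $\sigma$ points to the node reached from the root by moving, at each level $j$, to the $\sigma_{j+1}$-th child in order of creation, for as long as that child exists. We denote the score of this node by $F_\sigma$. Fig. 1 gives the complete algorithm.

> **Initialize:** create a root with center $\mathbf w_0$, and give every path weight $1$.
>
> **For** $t=1,2,\dots,T$:
>
> 1. Receive $x_t$.
> 2. Let $f_t(y)$ be the least $z$ such that the paths with $F_\sigma(y)\le z$ hold at least a $\gamma$ fraction of the total weight. Predict $q_t=\gamma e^{-f_t}$.
> 3. Receive $y_t$. Double the weight of every path with $F_\sigma(y_t)<f_t(y_t)$.
> 4. At every node, compute the proposal $\hat{\mathbf w}$ and apply Eq. (4).
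> 5. At every node of level $j<J$, now in its $i$-th round, add $\hat{\mathbf w}$ to the node's *pool* (initially empty). If at least $\gamma i$ members of the pool lie within $2\delta_j$ of $\hat{\mathbf w}$, remove all such members and create a child with center $\hat{\mathbf w}$. The child starts on round $t+1$.

*Figure 1: The passive-aggressive forecaster.*

There are at most $2b^J$ nodes. Evaluating $q_t$ at a point takes one convex program per node. An update takes two convex programs and one scan of the pool per node. For fixed $\gamma$, the total work is therefore polynomial in $n$, $T$ and $D$.

## 4. Analysis

All of our upper bounds use the following lemma. It shows that no fixed direction can often be much better aligned with $\mathbf g_i$ than the learned metric anticipates.

**Lemma 1** *Let $\mathcal Q$ be any compact convex set of positive semidefinite $d\times d$ matrices that contains a positive definite matrix. For any vectors $\mathbf g_1,\dots,\mathbf g_t\in\mathbb R^d$, the update in Eq. (4) satisfies $\langle Q,S_t\rangle\le3(t+d)$ for all $Q\in\mathcal Q$. In particular, for each $Q\in\mathcal Q$, the inequality $\mathbf g_i^\top Q\mathbf g_i\le\mathbf g_i^\top Q_i\mathbf g_i/\gamma$ fails for at most $3\gamma(t+d)$ indices $i\le t$.*

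**Proof** Let $\Psi_i(Q)=\ln\det Q+\frac12\langle Q,S_i\rangle$. Since $Q_i$ maximizes $\Psi_{i-1}$, it is positive definite and

$$\langle Q_i^{-1}+\tfrac12S_{i-1},\,Q_{i+1}-Q_i\rangle\le0.$$

Put $X=Q_i^{-1/2}Q_{i+1}Q_i^{-1/2}$ and $P=Q_i^{1/2}G_iQ_i^{1/2}$. The matrix $P$ is an orthogonal projection of rank at most one. The inequality above gives

$$\Psi_i(Q_{i+1})-\Psi_{i-1}(Q_i)\le\ln\det X-\operatorname{tr}\big((I-P/2)X\big)+d\le-\ln\det(I-P/2)\le\ln2.$$

The middle step applies $\ln\det Y\le\operatorname{tr}Y-d$ to $Y=(I-P/2)^{1/2}X(I-P/2)^{1/2}$. Summing over $i$, we get $\max_{\mathcal Q}\Psi_t\le\ln\det Q_1+t\ln2$. On the other hand, for $Q\in\mathcal Q$,

$$\Psi_t\big((Q+Q_1)/2\big)\ge\ln\det Q_1-d\ln2+\tfrac14\langle Q,S_t\rangle.$$

Hence $\langle Q,S_t\rangle\le4\ln2\,(t+d)\le3(t+d)$. Each failing index contributes more than $1/\gamma$ to this sum of nonnegative terms. ■

We next isolate what the tree needs from its nodes. For $a\ge1$, call a construction of nodes *$(a,d)$-valid* if it has two properties for every center $\mathbf m\in\Theta$, radius $\rho\ge1$ and sequence of examples.

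- **(N1)** On every round, $\int e^{-F}dy\le1$.
- **(N2)** For every $\mathbf u\in\Theta$ with $\|\mathbf u-\mathbf m\|\le\rho$ and every $t$, on all but $3\gamma(t+d)$ of the node's first $t$ rounds the observed outcome $y$ satisfies
$$F(y)\le\ell(\mathbf u)+a\rho-\tfrac12\|\mathbf u-\hat{\mathbf w}\|^2.\tag{6}$$

Eq. (6) is the dichotomy described in the introduction.

**Lemma 2** *Under Eqs. (1) and (2), the nodes of Sec. 3 are $(\sqrt{\kappa/\gamma},n)$-valid.*

**Proof** Fix $y$, let $\hat{\mathbf w}$ and $\mathbf g$ be the corresponding vectors, and let $Z\sim N(\mathbf 0,CQ)$. Shifting the Gaussian by $\hat{\mathbf w}-\mathbf m$ gives

$$\mathbb E\,p_{\mathbf m+Z}(y)=\mathbb E\exp\Big(-\ell(\hat{\mathbf w}+Z)-\mathbf g\cdot Z-\frac1{2C}\|\hat{\mathbf w}-\mathbf m\|_{Q,*}^2\Big).\tag{7}$$

By Eq. (2) and Jensen's inequality, the right-hand side is at least $\exp(-V(y)-\frac\kappa2\mathbb E\|Z\|^2)\ge e^{-F(y)}$. The left-hand side integrates to one over $y$. This proves (N1).

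For (N2), we use the optimality of $\hat{\mathbf w}$ and the definition of $\mathbf g$, which give

$$(\nabla\ell(\hat{\mathbf w})+\mathbf g)\cdot(\mathbf u-\hat{\mathbf w})\ge0,\qquad\mathbf g\cdot(\hat{\mathbf w}-\mathbf m)=\frac1{2C}\|\hat{\mathbf w}-\mathbf m\|_{Q,*}^2+\frac C2\|\mathbf g\|_Q^2.\tag{8}$$

Let $\mathbf v=\mathbf u-\mathbf m$. Combining Eq. (8) with Eq. (1), we obtain

$$\ell(\mathbf u)\ge V(y)+\frac C2\|\mathbf g\|_Q^2-\mathbf g\cdot\mathbf v+\tfrac12\|\mathbf u-\hat{\mathbf w}\|^2.$$

Whenever $|\mathbf g\cdot\mathbf v|\le\theta\|\mathbf g\|_Q$, completing the square yields

$$V(y)\le\ell(\mathbf u)+\frac{\theta^2}{2C}-\tfrac12\|\mathbf u-\hat{\mathbf w}\|^2.\tag{9}$$

Since $\mathbf v\mathbf v^\top\in\mathcal Q$, Lemma 1 allows $\theta^2=1/\gamma$ on all but $3\gamma(t+n)$ rounds. Finally, $\kappa C\rho^2/2+1/(2C\gamma)=\rho\sqrt{\kappa/\gamma}$. ■

**Lemma 3** *Run the algorithm of Fig. 1 with $(a,d)$-valid nodes, using the same $a$ to define $\rho_j$. Then $\int q_t\,dy\le1$ on every round. For every $\mathbf u\in\Theta$ and $t\le T$, the inequality*

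$$f_i(y_i)\le\ell_i^\star+36a^2$$

*fails on at most $6\gamma t+A(d)$ rounds $i\le t$.*

**Proof** We first count children. A child created during a node's rounds $2^k,\dots,2^{k+1}-1$ removes at least $\gamma2^k$ proposals from the pool. Fewer than $2^{k+1}$ proposals have been made by then, so there are at most $2/\gamma$ such children. Summing over $k$, a node has fewer than $b$ children.

By the definition of $f_t$, the function $\gamma e^{-f_t}$ is at most the weighted average of the functions $e^{-F_\sigma}$. Thus (N1) gives $\int q_t\,dy\le1$.

The paths doubled on a round hold less than a $\gamma$ fraction of the weight. The total weight after $t$ rounds is therefore at most $b^J(1+\gamma)^t$. It follows that for each path $\sigma$,

$$\#\{i\le t:F_\sigma(y_i)<f_i(y_i)\}\le J\log_2b+2\gamma t.\tag{10}$$

It remains to find a good path. Call a node at level $j$ *close* if its center is within $\rho_j$ of $\mathbf u$. The root is close. Define $\sigma$ by moving from each close node to its first close child. If no such child is created by the end of round $t$, use the index $b$, which never names a child. The first $t$ rounds split into at most $J+1$ segments, according to the node to which $\sigma$ points. Each segment begins with the first round of its node. Let $t_j$ be the length of the segment at level $j$. By (N2), Eq. (6) fails on at most $3\gamma(t_j+d)$ rounds of that segment.

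Suppose that $j<J$. Call a proposal *revealing* if it lies within $\delta_j$ of $\mathbf u$. Removing a revealing proposal from the pool creates a child within $3\delta_j=\rho_{j+1}$ of $\mathbf u$, which ends the segment. So no revealing proposal is removed during the first $t_j-1$ rounds. Consider the last revealing proposal made in those rounds, if there is one. All revealing proposals made up to that time were in the pool, within $2\delta_j$ of it, and yet they were not removed. Their number is therefore less than $\gamma t_j$. The whole segment contains at most $\gamma t_j+1$ revealing proposals.

On the remaining rounds of such a segment, Eqs. (5) and (6) give $F_\sigma(y_i)\le\ell_i^\star$. At level $J$, Eq. (6) gives $F_\sigma(y_i)\le\ell_i^\star+36a^2$ directly. Thus $F_\sigma(y_i)>\ell_i^\star+36a^2$ on at most $4\gamma t+3\gamma d(J+1)+J$ rounds. Adding Eq. (10) completes the proof. ■

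**Theorem 4** *Assume Eqs. (1) and (2). For every sequence of $T$ examples and every $\mathbf u\in\Theta$, the forecaster of Fig. 1 satisfies*

$$\ell_t\le\ell_t^\star+37\kappa/\gamma$$

*on all but at most $6\gamma T+A(n)$ rounds.*

**Proof** Apply Lemmas 2 and 3, and use $\ell_t=f_t(y_t)+\ln(1/\gamma)$ and $\ln(1/\gamma)\le\kappa/\gamma$. ■

Since the bound holds round by round, it survives operations that destroy a cumulative bound.

**Corollary 5** *Assume Eqs. (1) and (2), and let $\mathbf u_1,\dots,\mathbf u_k\in\Theta$. Let $\varphi$ be nondecreasing and $1$-Lipschitz, with values in an interval of length $h$. The same forecaster satisfies*

$$\sum_{t=1}^T\varphi(\ell_t)\le\sum_{t=1}^T\varphi\Big(\min_{i\le k}\ell(\mathbf u_i;(x_t,y_t))\Big)+\frac{37\kappa}\gamma T+kh\big(6\gamma T+A(n)\big).$$

**Proof** Apply Theorem 4 to each $\mathbf u_i$. A round that is exceptional for some $i$ costs at most $h$. Every other round costs at most $37\kappa/\gamma$. ■

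The loss in Corollary 5 need not be convex, and the competitor may switch among the $k$ hypotheses after seeing each outcome. In particular, the bound holds against every mixture of $k$ members of the model. When $kh>36\kappa$, the choice $\gamma=\sqrt{\kappa/(kh)}$ gives an average excess of $O(\sqrt{\kappa kh})$ as $T\to\infty$, in every dimension. Note also that the size of the competitor enters only through $\log\log D$.

## 5. Uniclass Prediction

We return to the uniclass problem. On each round the algorithm predicts a set $K_t\subseteq\mathbb R^n$, and it makes a mistake if $\mathbf y_t\notin K_t$. The competitor is a ball of radius $\varepsilon$, whose volume we denote by $v_\varepsilon$.

**Theorem 6** *Let $\varepsilon,U>0$ and $D=\max\{4,U\sqrt n/\varepsilon\}$. There is a deterministic algorithm, with the computational cost of Fig. 1, whose sets satisfy $\operatorname{vol}(K_t)\le e^{37/\gamma}v_\varepsilon$. For every sequence of length $T$ and every $\mathbf u$ with $\|\mathbf u\|\le U$, its number of mistakes is at most*

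$$\frac{\#\{t:\|\mathbf y_t-\mathbf u\|>\varepsilon\}+A(n)}{1-6\gamma}.$$

**Proof** Rescale so that $\varepsilon=\sqrt n$. Use the Gaussian model $\ell(\mathbf w)=c_0+\frac12\|\mathbf y-\mathbf w\|^2$, where $c_0=\frac n2\ln2\pi$, and let $\Theta$ be the ball of radius $D$ about the origin. With $\tau=c_0+n/2+36/\gamma$, predict the set $\{f\le\tau\}$, where $f$ is the current function of Fig. 1. Remain passive unless a mistake occurs, and pass only the missed points to the forecaster.

Suppose that there are $M$ mistakes. A missed point in the competitor's ball has $f(\mathbf y)>\ell(\mathbf u)+36/\gamma$. By Lemma 3, applied to the sequence of missed points, there are at most $6\gamma M+A(n)$ such points. Rearranging gives the mistake bound.

For the volume, consider one node and put $\lambda=C\rho^2$. Dropping the constraint in Eq. (3) can only decrease $V$, so

$$F(\mathbf y)\ge c_0+\tfrac12(\mathbf y-\mathbf m)^\top(I+CQ)^{-1}(\mathbf y-\mathbf m)+\lambda/2.$$

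Since $\det(I+CQ)\le e^{\lambda}$,

$$\frac{\operatorname{vol}\{F\le\tau\}}{v_\varepsilon}\le e^{\lambda/2}\Big(1+\frac{72/\gamma-\lambda}n\Big)_+^{n/2}\le e^{36/\gamma}.$$

Each point of $\{f\le\tau\}$ lies in $\{F_\sigma\le\tau\}$ for at least a $\gamma$ fraction of the paths, by weight. Its volume is therefore at most $\gamma^{-1}e^{36/\gamma}v_\varepsilon\le e^{37/\gamma}v_\varepsilon$. ■

If the points are independent draws from a distribution that puts mass $\alpha$ outside the ball, then a uniformly chosen $K_t$ has expected miscoverage at most $(\alpha+A(n)/T)/(1-6\gamma)$. For a given radius and fixed $\gamma$, this replaces the volume factor $\exp(n^{1/2+o(1)})$ of Gao et al. (2025a) by a constant.

## 6. Higher-Order Updates

The factor $1/\gamma$ in Theorem 4 comes from a second moment bound on $\mathbf g\cdot\mathbf v$. We now learn moments of order $2r$ instead. The resulting metric is no longer Euclidean, so (N1) needs a different proof.

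For a bounded set $K\subset\mathbb R^n$, let $W(K)=\mathbb E\sup_{\mathbf z\in K}\mathbf z\cdot Z$ with $Z\sim N(\mathbf 0,I)$. We use two classical results (Vershynin, 2018, Secs. 7.4, 8.5 and 8.6), in which $c$ is an absolute constant.

- *Sudakov's inequality.* The set $K$ can be covered by $\exp(cW(K)^2/\eta^2)$ balls of radius $\eta$ with centers in $K$.
- *Talagrand's comparison inequality.* Suppose that $\mathbb Ee^{\mathbf z\cdot X}\le e^{\|\mathbf z\|^2/2}$ for all $\mathbf z$, and that $K$ contains the origin and lies within distance $\eta$ of it. Then, for all $s\ge0$, we have $\sup_{\mathbf z\in K}\mathbf z\cdot X\le c(W(K)+\eta s)$ with probability at least $1-2e^{-s^2}$.

For the Gaussian model the next lemma is known; see Mourtada (2023).

**Lemma 7** *Under Eqs. (1) and (2), every nonempty compact $K\subseteq\Theta$ satisfies*

$$\int\sup_{\mathbf w\in K}p_{\mathbf w}(y)\,dy\le3\exp\big(c_1\sqrt\kappa\,W(K)\big),$$

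*where $c_1$ is an absolute constant.*

**Proof** The claim is trivial if $K$ is a single point. Otherwise cover $K$ as in Sudakov's inequality. Fix a center $\mathbf w$, and let $K'$ be the part of $K$ within distance $\eta$ of it. Draw $y$ from $p_{\mathbf w}$ and put $X=-\nabla\ell(\mathbf w)/\sqrt\kappa$. Eq. (2) says that

$$p_{\mathbf w}\,e^{-\mathbf z\cdot\nabla\ell(\mathbf w)}\le e^{\kappa\|\mathbf z\|^2/2}\,p_{\mathbf w+\mathbf z}.$$

Integrating over $y$ shows that $X$ meets the hypothesis of the comparison inequality.

By convexity, $p_{\mathbf w'}\le p_{\mathbf w}\exp(\sqrt\kappa\,(\mathbf w'-\mathbf w)\cdot X)$ for $\mathbf w'\in K'$. Hence

$$\int\sup_{\mathbf w'\in K'}p_{\mathbf w'}\,dy\le\mathbb E\exp\big(c\sqrt\kappa\,(W(K)+\eta\xi)\big),$$

where $\xi\ge0$ is a random variable with $\Pr(\xi>s)\le2e^{-s^2}$. This tail bound gives $\mathbb Ee^{\xi^2/2}\le3$. Since $c\sqrt\kappa\,\eta\xi\le\xi^2/2+c^2\kappa\eta^2/2$, summing over the cover bounds the integral in the lemma by

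$$3\exp\big(cW(K)^2/\eta^2+c\sqrt\kappa\,W(K)+c^2\kappa\eta^2/2\big).$$

Take $\eta^2=W(K)/\sqrt\kappa$. ■

**Theorem 8** *Assume Eqs. (1) and (2), and let $r\ge1$ be an integer. There is a deterministic forecaster, using $O(b^J)$ convex programs of size $n^{O(r)}$ per round, with the following property. For every sequence of $T$ examples and every $\mathbf u\in\Theta$,*

$$\ell_t\le\ell_t^\star+c_2\,\kappa\,r\,\gamma^{-1/r}$$

*on all but at most $6\gamma T+A(n^r)$ rounds. Here $c_2$ is an absolute constant.*

**Proof** We construct valid nodes. Identify a linear functional $\Lambda$ on homogeneous polynomials of degree $2r$ in $\mathbf v\in\mathbb R^n$ with the matrix $Q_{\alpha\beta}=\Lambda(\mathbf v^\alpha\mathbf v^\beta)$. The matrix is indexed by the monomials of degree $r$, of which there are at most $n^r$. Let $\mathcal Q$ consist of these matrices with $Q\succeq0$ and $\Lambda(\|\mathbf v\|^{2r})\le\rho^{2r}$.

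This set is convex, and it is compact because $\operatorname{tr}Q\le\Lambda(\|\mathbf v\|^{2r})$. It contains evaluation at $\mathbf u-\mathbf m$ whenever $\|\mathbf u-\mathbf m\|\le\rho$. It also contains the average over the sphere of radius $\rho$, whose matrix is positive definite.

For positive definite $Q$, define

$$\|\mathbf g\|_Q=\Lambda\big((\mathbf g\cdot\mathbf v)^{2r}\big)^{1/(2r)}.$$

The second derivative of $\|\mathbf g\|_Q^{2r}$ in a direction $\mathbf z$ is a positive multiple of $\Lambda\big(((\mathbf g\cdot\mathbf v)^{r-1}(\mathbf z\cdot\mathbf v))^2\big)\ge0$. So this function is convex, even, homogeneous and positive away from the origin, and $\|\cdot\|_Q$ is a norm. Also, for a standard Gaussian vector $Z$,

$$\mathbb E\|Z\|_Q\le\big((2r-1)!!\,\Lambda(\|\mathbf v\|^{2r})\big)^{1/(2r)}\le\rho\sqrt r.$$

Define $V$ and $\hat{\mathbf w}$ by Eq. (3), using the dual of this norm and $C=1/(\rho\sqrt{\kappa r\gamma^{1/r}})$. By optimality, the proximity term has a subgradient $\mathbf g$ at $\hat{\mathbf w}$ that satisfies the inequality in Eq. (8). The equality in Eq. (8)'s second part is then Fenchel's equality. Apply Eq. (4) to the coefficient vector of the polynomial $(\mathbf g\cdot\mathbf v)^r$. By Lemma 1,

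$$(\mathbf g\cdot(\mathbf u-\mathbf m))^{2r}\le\|\mathbf g\|_Q^{2r}/\gamma$$

on all but $3\gamma(t+n^r)$ of the first $t$ rounds. On those rounds Eq. (9) holds with $\theta^2=\gamma^{-1/r}$.

For $i\ge1$, the set $K_i=\{\mathbf w\in\Theta:\|\mathbf w-\mathbf m\|_{Q,*}^2\le2Ci\}$ has $W(K_i)\le\rho\sqrt{2Cir}$. Group the parameters by the integer part of the proximity term and apply Lemma 7:

$$\int e^{-V}dy\le\sum_{i\ge1}3e^{1-i}\exp\big(c_1\rho\sqrt{2\kappa Cir}\big)\le3e\cdot e^{c_1^2\kappa Cr\rho^2}\sum_{i\ge1}e^{-i/2}\le e^{c_1^2\kappa Cr\rho^2+3}.$$

Thus the score $F=V+c_1^2\kappa Cr\rho^2+3$ satisfies (N1). By Eq. (9) and $\rho\ge1$, it satisfies (N2) with $d=n^r$ and $a=(c_1^2+4)\sqrt{\kappa r\gamma^{-1/r}}$. Lemma 3 and the inequality $\ln(1/\gamma)\le r\gamma^{-1/r}$ finish the proof. ■

With $r=\lceil\ln(1/\gamma)\rceil$ the excess is $O(\kappa\ln(1/\gamma))$. Sec. 8 shows that, for the Gaussian model on a sufficiently large parameter set, this is optimal up to a constant factor even with unlimited computation.

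## 7. Covariance and Sequence Prediction

Eq. (2) requires smoothness under arbitrary displacements. It fails for a Gaussian with unknown covariance, since a large displacement makes the precision matrix indefinite. We therefore consider a local condition.

Let $H$ be a linear map from $\mathbb R^n$ to symmetric matrices, and let $B\ge1$. We call a model *$(\kappa,B)$-locally smooth* if the following hold.

- $\|H(\mathbf z)\|_F\le B\|\mathbf z\|$ for all $\mathbf z$.
- $\|H(\mathbf u-\mathbf w)\|_{\rm op}\le B$ for all $\mathbf u,\mathbf w\in\Theta$.
- Whenever $\mathbf w\in\Theta$ and $\|H(\mathbf z)\|_{\rm op}\le1$, the density $p_{\mathbf w+\mathbf z}$ is defined and the inequality in Eq. (2) holds.

**Theorem 9** *Assume Eq. (1) and $(\kappa,B)$-local smoothness. There is a deterministic forecaster, using $O(b^J)$ convex programs per round of size polynomial in $n$ and the size of $H$, with the following property. For every sequence of $T$ examples and every $\mathbf u\in\Theta$,*

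$$\ell_t\le\ell_t^\star+37(\kappa+2B^2/\gamma)^2$$

*on all but at most $6\gamma T+A(n)$ rounds.*

**Proof** Add to the set $\mathcal Q$ of Sec. 3 the linear matrix inequality

$$\sum_{i,k}Q_{ik}H(\mathbf e_i)H(\mathbf e_k)\preceq B^2I,$$

where the $\mathbf e_i$ are the standard basis vectors. The set still contains $(\mathbf u-\mathbf m)(\mathbf u-\mathbf m)^\top$ for $\mathbf u\in\Theta$ with $\|\mathbf u-\mathbf m\|\le\rho$, and it contains a small multiple of $I$. Set $C=1/(3B^2\rho)$ and $F=V+\kappa C\rho^2+1/2$. Lemma 1 and Eq. (9) give (N2) with $d=n$ and $a=\kappa+2B^2/\gamma$.

To prove (N1), let $Z\sim N(\mathbf 0,CQ)$ and $\Sigma=\mathbb E\,H(Z)^2$. The constraints give $\Sigma\preceq CB^2I$ and $\operatorname{tr}\Sigma\le CB^2\rho^2$, so $\operatorname{tr}\Sigma^2\le1/9$. Write $H(Z)=\sum_i\zeta_iM_i$ with independent standard Gaussians $\zeta_i$ and symmetric matrices $M_i$. Then

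$$\mathbb E\operatorname{tr}H(Z)^4=\sum_{i,k}\big(2\operatorname{tr}(M_i^2M_k^2)+\operatorname{tr}(M_iM_kM_iM_k)\big)\le3\operatorname{tr}\Sigma^2\le\tfrac13.$$

So the symmetric event $\mathcal E=\{\|H(Z)\|_{\rm op}\le1\}$ has probability at least $2/3$.

Set $p_{\mathbf w}=0$ where the model is undefined. The left-hand side of Eq. (7) then integrates to at most one. On the right-hand side, restrict to $\mathcal E$ and apply Jensen's inequality conditionally. Since $\mathbb E[Z\mid\mathcal E]=\mathbf 0$ and $\mathbb E[\|Z\|^2\mid\mathcal E]\le\frac32C\rho^2$, that side is at least

$$\tfrac23\exp\big(-V(y)-\tfrac34\kappa C\rho^2\big)\ge e^{-F(y)}.$$

This proves (N1). The theorem follows from Lemma 3 and $\ln(1/\gamma)\le a^2$. ■

**Unknown Covariance** Consider centered Gaussians on $\mathbb R^m$ with precision matrices $I\preceq P\preceq\beta I$. The second derivative of the loss in a direction $Y$ is $\frac12\operatorname{tr}\big((P^{-1}Y)^2\big)$. It is at least $\|Y\|_F^2/(2\beta^2)$ on this set, and at most $2\|Y\|_F^2$ wherever $P\succeq I/2$. Take the parameter $\mathbf w=P/(\sqrt2\beta)$, with the Frobenius norm, and let $H(\mathbf w)=2P$. Theorem 9 applies with $\kappa=4\beta^2$ and $B=3\beta$. The excess is $O(\beta^4/\gamma^2)$ in every dimension. For comparison, the logarithm of the volume factor of Gao et al. (2025b) for ellipsoids of bounded condition number is linear in the dimension when the coverage slack is fixed. Their output is itself an ellipsoid, and they also handle an unknown center.

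**Sequence Prediction** Consider strings $\mathbf y\in\{\pm1\}^m$ with a first-order Markov structure and position-dependent weights,

$$p(\mathbf y)\propto\exp\Big(\sum_{i\le m}w_iy_i+\sum_{i<m}w_i'y_iy_{i+1}\Big),\qquad|w_i|,|w_i'|\le\beta.\tag{11}$$

The loss is computable by dynamic programming. Let $H$ place the weights on a diagonal. Appendix A shows that, after a rescaling, the hypotheses of Theorem 9 hold with $\kappa$ and $B$ depending only on $\beta$. The excess loss on an entire string is therefore independent of its length.

## 8. Lower Bounds

Throughout this section the model is $N(\mathbf w,I)$. We first show that both a constant fraction of exceptional rounds and a term of order $\gamma n$ in Theorem 4 are needed.

**Theorem 10** *Let $L\ge1$, and consider any deterministic forecaster.*

*(a) If $\Theta$ contains a sufficiently large ball, depending on $L$, then for every $T$ some sequence and competitor have excess greater than $L$ on at least $e^{-L}T/10$ rounds.*

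*(b) If $\Theta$ contains the ball of radius $4\sqrt n$ about the origin, then some sequence and competitor have excess greater than $L$ on at least half of the first $\lfloor n/(1000L)\rfloor$ rounds.*

**Proof** (a) Take $k=\lceil4e^L\rceil$ Gaussians $p_i$, far enough apart that there are disjoint sets $E_i$ with $p_i(E_i)\ge3/4$. On each round draw $i$ uniformly and then draw $y$ from $p_i$. The probability that $y\in E_i$ and $q_t(y)\ge e^{-L}p_i(y)$ is at most $e^L/k\le1/4$. So the excess over $p_i$ is greater than $L$ with probability at least $1/2$. Averaging over the $k$ competitors gives $T/(2k)\ge e^{-L}T/10$ rounds.

(b) Draw $\mathbf u\sim N(\mathbf 0,I)$ and then draw the outcomes independently from $p_{\mathbf u}$. The conditional density $\bar p_t$ of $y_t$ given the past is Gaussian with covariance $(1+1/t)I$. The variable $\ln(p_{\mathbf u}(y_t)/\bar p_t(y_t))$ has mean $\frac n2\ln(1+1/t)\ge n/(4t)$ and variance $n/(t+1)$. If $n/t\ge1000L$, Chebyshev's inequality shows that it exceeds $L+\ln10$ with probability at least $8/9$. By Markov's inequality, $\Pr(q_t(y_t)\ge10\bar p_t(y_t))\le1/10$ and $\Pr(\|\mathbf u\|>4\sqrt n)\le1/16$. Hence, on each such round, with probability greater than $1/2$ we have $\mathbf u\in\Theta$ and excess greater than $L$. Averaging proves the claim. ■

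The gap between $\ln(1/\gamma)$ and $\gamma^{-1/r}$ has a computational explanation in the distributional version of the problem. A statistical query of tolerance $\tau$ specifies a function $\phi:\mathbb R^n\to[-1,1]$ and receives its expectation up to an error of $\tau$. We use two published results.

- For each $r$ and all sufficiently small $\alpha$, there is a distribution $\mathcal A=\alpha N(\mu,1)+(1-\alpha)\mathcal B$ on $\mathbb R$, with $\mu=c_r\alpha^{-1/(2r)}$, whose first $2r$ moments are those of $N(0,1)$ (Diakonikolas et al., 2018).
- Let $P_{\mathbf v}$ have law $\mathcal A$ along a unit vector $\mathbf v$ and an independent standard Gaussian component orthogonal to it. For each query $\phi$ and all large $n$, the expectations of $\phi$ under $P_{\mathbf v}$ and $N(\mathbf 0,I)$ differ by $O_r(n^{-r/4})$, except for a $2^{-n^{\Omega(1)}}$ fraction of the vectors $\mathbf v$ (Diakonikolas et al., 2023).

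**Theorem 11** *Fix $r$, let $\gamma$ be sufficiently small given $r$, and let $n$ be sufficiently large given both. Suppose that an algorithm makes $n^{O(1)}$ queries of tolerance $n^{-r/5}$ to an arbitrary distribution $P$. Suppose that, with probability at least $2/3$, it outputs $q\ge0$ with $\int q\le1$ and $P\{\ln(p_{\mathbf u}/q)>L\}\le\gamma$ for all $\|\mathbf u\|\le\sqrt n$. Then $L=\Omega_r(\gamma^{-1/r})$.*

**Proof** Take $\alpha=2\gamma$, and fix the algorithm's random bits. Answer all queries according to $p_{\mathbf 0}=N(\mathbf 0,I)$. These answers are valid for all but an $o(1)$ fraction of the distributions $P_{\mathbf v}$, and the output $q$ does not depend on $\mathbf v$.

The set $\{q\ge10p_{\mathbf 0}\}$ has probability at most $0.1$ under $p_{\mathbf 0}$. The mixture $\mathbb E_{\mathbf v}p_{\mu\mathbf v}$ has chi-square divergence $\mathbb E_{\mathbf v,\mathbf v'}e^{\mu^2\mathbf v\cdot\mathbf v'}-1=o(1)$ from $p_{\mathbf 0}$, so it gives this set probability at most $0.11$. Under $p_{\mu\mathbf v}$, the variable $\ln(p_{\mu\mathbf v}/p_{\mathbf 0})$ has law $N(\mu^2/2,\mu^2)$. For small $\gamma$ it exceeds $\mu^2/4$ with probability at least $0.99$.

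By Markov's inequality, for at least three quarters of the vectors $\mathbf v$, the event $\ln(p_{\mu\mathbf v}/q)>\mu^2/4-\ln10$ has probability greater than $1/2$ under $p_{\mu\mathbf v}$. It then has probability greater than $\gamma$ under $P_{\mathbf v}$. Averaging over the random bits shows that $L>\mu^2/4-\ln10$. ■

Theorem 11 concerns statistical query algorithms only. We do not claim a computational lower bound for all online forecasters.

## 9. Discussion

For smooth and strongly convex log-losses, an efficient forecaster can stay within a dimension-free distance of every competitor on most rounds. The PA problem plays two roles in this result. Its value is the forecast, and its solution locates the competitor whenever that forecast is poor.

Three restrictions remain. First, Eq. (1) must hold on each example, which excludes binary classification and scalar regression in more than one dimension. It would be useful to know how far this can be relaxed when an example is informative about only some directions. Second, the tree has $((\log T)/\gamma)^{O(\log\log D)}$ nodes, so the algorithm is polynomial for each fixed $\gamma$ but is not fully polynomial in $1/\gamma$. Third, our lower bounds all have $\kappa=1$, and we do not know the optimal dependence on $\kappa$ for efficient forecasters.

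## Appendix A. Conditioning of the Sequence Model

Suppose that all weights in Eq. (11) have absolute value at most $\beta+1$. The Hessian of the loss is the covariance matrix of the features $y_i$ and $y_iy_{i+1}$. All constants below are positive and depend only on $\beta$.

The string is a Markov chain whose transition probabilities are bounded below by a constant. Covariances of features therefore decay geometrically with their distance along the string. The absolute row sums of the Hessian are bounded, and so is its largest eigenvalue.

For the lower bound, let $R=\sum_iz_iy_i+\sum_iz_i'y_iy_{i+1}$. Condition on every third symbol. The remaining symbols form independent blocks of length at most two, and each configuration of a block has probability at least a constant. The conditional variance of $R$ is thus at least a constant times the sum of the squares of its nonconstant coefficients in the free symbols. These coefficients are $z_i'$ for each edge inside a block, and $z_i$ plus a signed sum of at most two of $z_{i-1}',z_i'$ for each free symbol. Over the three possible offsets, every edge lies inside a block and every symbol is free. The variance of $R$ is at least its expected conditional variance for each offset, so

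$$\operatorname{Var}R\ge c_\beta\Big(\sum_iz_i^2+\sum_i(z_i')^2\Big).$$

Multiplying the parameter vector by $\sqrt{c_\beta}$ gives Eq. (1). With $H$ placing the original weights on the diagonal, the upper bound gives local smoothness, with $\kappa$ and $B$ depending only on $\beta$.
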